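\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{A short proof of the error estimates for kernel-based learning of manifold-to-manifold maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short and elementary proof of the Sobolev error estimates of Fischer and Wendland for projected kernel approximation of maps between compact manifolds. We first derive the required facts on sampling, smoothing and composition from the Sobolev embedding and trace theorems. A single argument then covers interpolation of smooth maps, interpolation of rough maps and penalized least-squares approximation. In the last case, it also removes a loss of $m/2$ in the approximation order, where $m$ is the dimension of the domain. Two examples show that the borderline parameters we exclude cannot be admitted.
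\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Kernel methods recover a function from its values at finitely many scattered sites without using a mesh. This makes them attractive on a compact $m$-dimensional submanifold $\cM\subseteq\R^d$, where one can work with the restriction of a positive definite kernel of the ambient space \cite{FuW}. If the function maps into a second submanifold $\cN\subseteq\R^\ell$, a linear approximation will in general leave $\cN$. A natural remedy, studied for other approximation schemes in \cite{GL,GHSS,HL}, is to replace each value by the closest point of $\cN$.

Fischer and Wendland \cite{FiW} combined these two constructions. Suppose that the restricted kernel reproduces $H^\sigma(\cM)$ and that $f:\cM\to\cN$ lies in the unit ball of $H^s(\cM,\R^\ell)$, where $m/2<s\le\sigma$. Suppose also that the set $X$ of sites has a small fill distance $h$, and that it is quasi-uniform if $s<\sigma$. Their main result \cite[Theorem 4.7]{FiW} says that the projected interpolant $I_{X,\cN}f$ is then well-defined and satisfies
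\begin{equation}\label{eq:intro}
\|f-I_{X,\cN}f\|_{W_q^\mu(\cM,\R^\ell)}\le Ch^{s-\mu-m(1/2-1/q)_+}.
\end{equation}
Their proof, the only one we know of, rests on three substantial results:
\begin{enumerate}
\item Sampling inequalities on Lipschitz domains \cite{ALT,NWW05}, which are proved by local polynomial approximation and covering arguments;
\item The error estimate of Fuselier and Wright for rough functions \cite[Theorem 17]{FuW}, which depends on the theory of band-limited interpolation \cite{NWW06};
\item A composition theorem for Triebel--Lizorkin spaces \cite[Section 5.5.1]{RS}, which is carried to $\cM$ chart by chart by means of local Sobolev spaces.
\end{enumerate}
These are linked, following \cite{GHSS}, by interpolating the projected interpolant a second time. Penalized least-squares approximation is treated by a separate argument, which loses $m/2$ in the order \cite[Theorem 4.8]{FiW}.

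We prove both theorems without quoting any of the three results. The simplification has three sources. First, after a dilation, the single elementary inequality \eqref{eq:cubes} bounds a function by its samples and the samples by the function. It replaces both polynomial approximation and band-limited interpolation. Second, composition can be handled in the ambient space, where no charts are needed and the first-order chain rule suffices. Third, the sampling inequality applies directly to the nonlinear error. Hence no second interpolation is needed, and all cases are covered at once with no loss in the order.

The auxiliary statements below are known in various forms, and several ideas in their proofs are borrowed. An absorption argument, there combined with Taylor expansions, was used for sampling inequalities by Pesenson, see \cite[Theorem 3.1]{Pes}. Replacing a rough function by a smoother one with the same data is the strategy of Brownlee and Light \cite[Theorem 3.4]{BL}, and of \cite{FuW,NWW06}. The product estimate \eqref{eq:product} is classical, see \cite{BH}, and so is its inductive use with the chain rule, see for instance \cite[Appendix B]{IKT}. Sampling inequalities were applied to penalized least squares in \cite{WR}. Cutting off the projection, and using an $L_\infty$ bound to stay in its domain, are taken from \cite{FiW}.

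Section \ref{sec:euclid} proves the auxiliary statements in Euclidean space. Section \ref{sec:manifold} transfers them to $\cM$ and deduces the stability of the linear approximation. Section \ref{sec:main} contains the main theorem and compares it with the statements in \cite{FiW}. Read literally, those statements include two borderline cases, and Section \ref{sec:examples} gives a counterexample for each.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Sobolev functions and scattered data}\label{sec:euclid}

In this section we work on $\R^n$; later, $n$ will be either $m$ or $d$. We write $|\cdot|$ for the Euclidean norm, $\jb{\xi}=(1+|\xi|^2)^{1/2}$, and $\|v\|_{\ell_2(Y)}^2=\sum_{y\in Y}|v(y)|^2$ for a finite set $Y$. For $j\in\N_0$ and $1\le q\le\infty$, $W_q^j(\Omega)$ is the usual Sobolev space. For $0<t<1$ and $q<\infty$, the space $W_q^{j+t}(\Omega)$ is normed by
\[
\|v\|_{W_q^{j+t}(\Omega)}^q=\|v\|_{W_q^j(\Omega)}^q+\sum_{|\gamma|=j}\int_\Omega\int_\Omega\frac{|D^\gamma v(x)-D^\gamma v(y)|^q}{|x-y|^{n+tq}}\,dx\,dy.
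\]
We put $H^s=W_2^s$. On $\R^n$ we omit the domain and use the equivalent norm $\|v\|_{H^s}=\|\jb{\cdot}^s\widehat v\|_{L_2}$, with the unitary Fourier transform. For $s>n/2$ we always take continuous representatives.

\begin{definition}\label{def:adm}
Let $s>n/2$, $1\le q\le\infty$ and $\mu\ge0$, where $\mu$ is an integer if $q=\infty$. Put
\[
\nu:=\mu+n(1/2-1/q)_+ .
\]
The pair $(\mu,q)$ is called $s$-admissible if $\nu<s$, or if $\nu=s$ and $2\le q<\infty$.
\end{definition}

We use the Sobolev embedding theorem \cite[Sections 2.8.1 and 4.6.1]{Tri} in two forms. Let $s>n/2$. First, $H^s(\R^n)$ embeds into $W_q^\mu(\R^n)$ if $(\mu,q)$ is $s$-admissible and $q\ge2$. Second, on a cube $Q$, the space $H^s(Q)$ embeds into the H\"older space $C^\alpha(Q)$ for $0<\alpha<\min\{1,s-n/2\}$. We fix such an $\alpha$. The congruent cubes $Q_k=k+[-1,1]^n$, $k\in\Z^n$, cover each point at most $3^n$ times, and therefore
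\begin{equation}\label{eq:cubes}
\sum_{k\in\Z^n}\|w\|_{C^\alpha(Q_k)}^2\le C\sum_{k\in\Z^n}\|w\|_{H^s(Q_k)}^2\le C\|w\|_{H^s}^2 .
\end{equation}
We will apply this to dilated functions. A change of variables gives
\begin{equation}\label{eq:dilation}
r^{n/2}\|v(r\,\cdot)\|_{H^s}=\|\jb{r\,\cdot}^s\widehat v\|_{L_2}\asymp\|v\|_{L_2}+r^s\|v\|_{H^s},\qquad 0<r\le1,
\end{equation}
where $\asymp$ denotes equivalence with constants depending only on $s$.

Our first use of \eqref{eq:cubes} bounds a function by its samples.

\begin{theorem}[Sampling inequality]\label{thm:sampling}
Let $s>n/2$, let $(\mu,q)$ be $s$-admissible and let $B\subseteq\R^n$ be a ball. There are $h_0,C>0$ such that
\[
\|v\|_{W_q^\mu(B)}\le Ch^{-\nu}\left(h^s\|v\|_{H^s}+h^{n/2}\|v\|_{\ell_2(Y)}\right)
\]
whenever $0<h\le h_0$, $v\in H^s(\R^n)$, and every point of $\supp v$ has distance at most $h$ from the finite set $Y$.
\end{theorem}

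\begin{proof}
Let $h\le\delta\le1/2$ and put $r=h/\delta$, $w=v(r\,\cdot)$ and $Z=Y/r$. If $x\in k+[-\frac12,\frac12]^n$, then either $w(x)=0$ or some point of $Z\cap Q_k$ has distance at most $\delta$ from $x$. In both cases,
\[
|w(x)|\le\|w\|_{\ell_2(Z\cap Q_k)}+\delta^\alpha\|w\|_{C^\alpha(Q_k)}.
\]
We square, integrate and sum over $k$. By \eqref{eq:cubes}, this gives $\|w\|_{L_2}\le C\|v\|_{\ell_2(Y)}+C\delta^\alpha\|w\|_{H^s}$. Since $\|v\|_{L_2}=r^{n/2}\|w\|_{L_2}$, it follows from \eqref{eq:dilation} that
\[
\|w\|_{H^s}\le C_1\left(r^{s-n/2}\|v\|_{H^s}+\|v\|_{\ell_2(Y)}+\delta^\alpha\|w\|_{H^s}\right),
\]
with $C_1$ independent of $\delta$. We fix $h_0=\delta$ so that $C_1\delta^\alpha\le1/2$ and absorb the last term into the left-hand side. As $r$ is now a fixed multiple of $h$, it remains to undo the dilation by showing
\begin{equation}\label{eq:back}
\|v\|_{W_q^\mu(B)}\le Cr^{n/2-\nu}\|w\|_{H^s}.
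\end{equation}

For $q\ge2$ we have $n/2-\nu=n/q-\mu$. So \eqref{eq:back} follows from $\|v\|_{W_q^\mu}\le r^{n/q-\mu}\|w\|_{W_q^\mu}$ and the embedding theorem.

For $q<2$ we have $\nu=\mu<s$, and H\"older's inequality on $B$ reduces the terms of integer order to the case $q=2$. If $\mu=j+t$ with $0<t<1$, we must also bound the double integrals. Let $|\gamma|=j$, $t'=\min\{1,s-j\}>t$ and $\Delta_zg=g(\cdot+z)-g$. Plancherel's theorem gives $\|\Delta_zD^\gamma w\|_{L_2}\le C\min\{1,|z|^{t'}\}\|w\|_{H^s}$. By H\"older's inequality on $B$ and a change of variables, the double integral for $D^\gamma v$ is thus at most
\[
C\int_{\R^n}\frac{\|\Delta_zD^\gamma v\|_{L_2}^q}{|z|^{n+tq}}\,dz
=Cr^{(n/2-\mu)q}\int_{\R^n}\frac{\|\Delta_zD^\gamma w\|_{L_2}^q}{|z|^{n+tq}}\,dz
\le Cr^{(n/2-\mu)q}\|w\|_{H^s}^q. \qedhere
\]
\end{proof}

Our second use of \eqref{eq:cubes} bounds separated samples by the function. This allows us to smooth a function without changing its data.

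\begin{lemma}[Smoothing]\label{lem:smoothing}
Let $n/2<s\le\tau$ and $c>0$. There is $C>0$ with the following property. If $0<h\le1$ and the points of a finite set $Y$ have mutual distances at least $ch$, then every $f\in H^s(\R^n)$ agrees on $Y$ with some $g\in H^\tau(\R^n)$ satisfying
\[
\|g\|_{H^a}\le Ch^{s-a}\|f\|_{H^s},\qquad a\in\{s,\tau\}.
\]
\end{lemma}

\begin{proof}
Let $\widehat{f_0}=\widehat f$ for $|\xi|\le1/h$ and $\widehat{f_0}=0$ elsewhere. Then $\|f_0\|_{H^a}\le Ch^{s-a}\|f\|_{H^s}$ and $\|f-f_0\|_{L_2}\le h^s\|f\|_{H^s}$. By \eqref{eq:dilation}, the function $w=(f-f_0)(h\,\cdot)$ satisfies $h^{n/2}\|w\|_{H^s}\le Ch^s\|f\|_{H^s}$. Fix a smooth $\phi$ with $\phi(0)=1$ and support in $\{|x|<c/2\}$, and put
\[
Z=Y/h,\qquad b=\sum_{z\in Z}w(z)\phi(\cdot-z),\qquad g=f_0+b(\cdot/h).
\]
Then $g=f$ on $Y$. The summands of $b$ have disjoint supports, so $\|b\|_{H^{\lceil\tau\rceil}}\le C\|w\|_{\ell_2(Z)}$. Each $Q_k$ contains a bounded number of points of $Z$, so $\|w\|_{\ell_2(Z)}\le C\|w\|_{H^s}$ by \eqref{eq:cubes}. Using \eqref{eq:dilation} again, we obtain
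\[
h^a\|b(\cdot/h)\|_{H^a}\le Ch^{n/2}\|b\|_{H^a}\le Ch^{n/2}\|w\|_{H^s}\le Ch^s\|f\|_{H^s}. \qedhere
\]
\end{proof}

The last result of this section is the only nonlinear estimate that we need.

\begin{lemma}[Composition]\label{lem:composition}
Let $s>\max\{1,n/2\}$ and $G\in C_c^\infty(\R^\ell)$. Then $u\mapsto G\circ u-G(0)$ maps bounded subsets of $H^s(\R^n,\R^\ell)$ to bounded subsets of $H^s(\R^n)$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:product}
\|vw\|_{H^c}\le C\|v\|_{H^a}\|w\|_{H^b}\qquad\text{if } 0\le c\le\min\{a,b\}\text{ and } a+b-c>n/2.
\end{equation}
Distinguishing the cases $|\xi|\ge|\eta|$ and $|\xi|\le|\eta|$ gives $\jb{\xi+\eta}^c\le2^c(\jb\xi^a\jb\eta^{c-a}+\jb\xi^{c-b}\jb\eta^b)$. As $\widehat{vw}$ is a constant multiple of $\widehat v*\widehat w$, Young's inequality yields
\[
\|vw\|_{H^c}\le C\|v\|_{H^a}\|\jb\cdot^{c-a}\widehat w\|_{L_1}+C\|\jb\cdot^{c-b}\widehat v\|_{L_1}\|w\|_{H^b}.
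\]
Now \eqref{eq:product} follows from the Cauchy--Schwarz inequality, because $\jb\cdot^{c-a-b}\in L_2$.

Let $u$ range over a bounded subset of $H^s(\R^n,\R^\ell)$, and write $G[u]=G\circ u-G(0)$. Choose $0<\varepsilon<\min\{1,s-n/2\}$ with $(s-1)/\varepsilon\in\N$. We show by induction on $t=1,1+\varepsilon,\dots,s$ that $G[u]$ stays bounded in $H^t$ for \emph{every} $G\in C_c^\infty(\R^\ell)$. For $t=1$, this follows from $|G[u]|\le C|u|$ and the chain rule
\[
\partial_i\big(G[u]\big)=\sum_{k=1}^\ell\big((\partial_kG)[u]+\partial_kG(0)\big)\,\partial_iu_k .
\]
If the claim holds for some $t\le s-\varepsilon$, then it applies to each $\partial_kG$. We use \eqref{eq:product} with $a=t$, $b=s-1$ and $c=t+\varepsilon-1$, for which $a+b-c=s-\varepsilon>n/2$. It shows that $\partial_i(G[u])$ stays bounded in $H^{t+\varepsilon-1}$. Hence $G[u]$ stays bounded in $H^{t+\varepsilon}$.
\end{proof}

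%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Approximation on embedded submanifolds}\label{sec:manifold}

From now on, $\cM\subseteq\R^d$ is a compact, connected, smooth embedded submanifold without boundary, of dimension $1\le m<d$. Admissibility and the number $\nu$ refer to $n=m$. Constants never depend on the sites $X$, on the penalty parameter $\lambda$ or on the individual functions.

\subsection{Sobolev spaces on submanifolds}

We fix finitely many charts $\psi_j:U_j\to B_j$ onto open balls $B_j\subseteq\R^m$ and a smooth partition of unity $\{\chi_j\}$ on $\cM$ with $0\le\chi_j\le1$ and $\supp\chi_j\subseteq U_j$. As in \cite{FiW}, Sobolev norms are defined by
\[
\|v\|_{W_q^\mu(\cM)}=\sum_j\|v_j\|_{W_q^\mu(B_j)},\qquad v_j=(\chi_jv)\circ\psi_j^{-1}.
\]
Since $v_j$ vanishes outside a fixed compact subset of $B_j$, we may extend it by zero, and then $\|v_j\|_{H^s(\R^m)}\le C\|v_j\|_{H^s(B_j)}$. The norm of an $\R^\ell$-valued function is the Euclidean norm of the vector of the norms of its components. Linear operators act componentwise, so all linear estimates below also hold for such functions.

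The geodesic distance $d_\cM$ is equivalent to the Euclidean distance on $\cM$, see \cite[Theorem 6]{FuW}. A finite set $X\subseteq\cM$ has fill distance and separation radius
\[
h=h_{X,\cM}=\max_{x\in\cM}\min_{y\in X}d_\cM(x,y),\qquad q_X=\tfrac12\min_{x,y\in X,\ x\ne y}d_\cM(x,y).
\]
It is called quasi-uniform if $h\le c_{qu}q_X$, where $c_{qu}$ is an arbitrary but fixed constant.

To pass between $\cM$ and $\R^d$ we use the classical trace theorem, as stated for example in \cite[Proposition 2]{FuW}.

\begin{proposition}[Trace theorem]\label{prop:trace}
Let $s>m/2$ and $s^*=s+(d-m)/2$. Restriction to $\cM$ is a bounded operator $H^{s^*}(\R^d)\to H^s(\cM)$, and it has a bounded linear right inverse $E$.
\end{proposition}

The results on sampling and composition now carry over at once.

\begin{corollary}\label{cor:manifold}
Let $s>m/2$.
\begin{enumerate}
\item If $(\mu,q)$ is $s$-admissible, there are $h_0,C>0$ such that for all $X\subseteq\cM$ with $h\le h_0$ and all $v\in H^s(\cM)$,
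\begin{equation}\label{eq:samplingM}
\|v\|_{W_q^\mu(\cM)}\le Ch^{-\nu}\left(h^s\|v\|_{H^s(\cM)}+h^{m/2}\|v\|_{\ell_2(X)}\right).
\end{equation}
\item If $G\in C_c^\infty(\R^\ell)$, then $u\mapsto G\circ u$ maps bounded subsets of $H^s(\cM,\R^\ell)$ to bounded subsets of $H^s(\cM)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Each $\psi_j$ is Lipschitz, with constant $L$ say, on a compact neighborhood of $\supp\chi_j$ in $U_j$. For small $h$, every point of $\supp v_j$ therefore has distance at most $Lh$ from $Y_j=\psi_j(X\cap U_j)$. As $\|v_j\|_{\ell_2(Y_j)}\le\|v\|_{\ell_2(X)}$, applying Theorem \ref{thm:sampling} to each $v_j$ and summing gives \eqref{eq:samplingM}.

The second statement follows from $G\circ u=G(0)+(G\circ Eu-G(0))|_\cM$, Proposition \ref{prop:trace} and Lemma \ref{lem:composition}, since $s^*>d/2\ge1$.
\end{proof}

\subsection{Stability of kernel-based approximation}

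Let $\tau>d/2$, and let the real-valued function $\Phi\in C(\R^d)\cap L_1(\R^d)$ satisfy
\begin{equation}\label{eq:decay}
c_1\jb\xi^{-2\tau}\le\widehat\Phi(\xi)\le c_2\jb\xi^{-2\tau},\qquad\xi\in\R^d,
\end{equation}
with $c_1,c_2>0$. Put $\sigma=\tau-(d-m)/2$ and $\Psi(x,y)=\Phi(x-y)$ for $x,y\in\cM$. As a consequence of the trace theorem, the reproducing kernel Hilbert space of $\Psi$ is $H^\sigma(\cM)$, with an equivalent norm $\|\cdot\|_\Psi$, see \cite[Theorem 5]{FuW}.

\begin{definition}
Let $f\in C(\cM)$. For $\lambda>0$, the penalized least-squares approximation $Q_{X,\lambda}f$ is the minimizer of $\|f-u\|_{\ell_2(X)}^2+\lambda\|u\|_\Psi^2$ over $u\in H^\sigma(\cM)$. The interpolant $I_Xf=Q_{X,0}f$ is the minimizer of $\|u\|_\Psi$ subject to $u=f$ on $X$.
\end{definition}

These minimizers are unique and depend only on $f|_X$. If $g\in H^\sigma(\cM)$, then $g$ is itself a competitor in the problem defining $Q_{X,\lambda}g$. Hence, for all $\lambda\ge0$,
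\begin{equation}\label{eq:minimal}
\|Q_{X,\lambda}g\|_\Psi\le\|g\|_\Psi,\qquad\|g-Q_{X,\lambda}g\|_{\ell_2(X)}\le\sqrt\lambda\,\|g\|_\Psi .
\end{equation}
Smoothing extends these two bounds to rougher functions.

\begin{proposition}\label{prop:stability}
Let $m/2<s\le\sigma$. There are $h_0,C>0$ with the following property. Let $h\le h_0$ and $\lambda\ge0$. If $s<\sigma$, assume also that $X$ is quasi-uniform and $\lambda\le h^{2\sigma-m}$. Then, for all $f\in H^s(\cM)$,
\[
\|Q_{X,\lambda}f\|_{H^s(\cM)}\le C\|f\|_{H^s(\cM)},\qquad
\|f-Q_{X,\lambda}f\|_{\ell_2(X)}\le C\sqrt\lambda\,h^{s-\sigma}\|f\|_{H^s(\cM)}.
\]
\end{proposition}

\begin{proof}
For $s=\sigma$ this is \eqref{eq:minimal}. For $s<\sigma$, we apply Lemma \ref{lem:smoothing} to $Ef$, with $Y=X$ and the orders $s^*$ and $\tau=\sigma^*$, and restrict the result to $\cM$. This gives a function $g$ with $g=f$ on $X$ and
\[
\|g\|_{H^s(\cM)}\le C\|f\|_{H^s(\cM)},\qquad\|g\|_\Psi\le Ch^{s-\sigma}\|f\|_{H^s(\cM)}.
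\]
Since $Q_{X,\lambda}f=Q_{X,\lambda}g$, the second bound follows from \eqref{eq:minimal}. The pair $(s,2)$ is $\sigma$-admissible, so \eqref{eq:samplingM} and \eqref{eq:minimal} also give
\[
\|g-Q_{X,\lambda}g\|_{H^s(\cM)}\le Ch^{-s}\big(h^\sigma+h^{m/2}\sqrt\lambda\big)\|g\|_\Psi\le Ch^{\sigma-s}\|g\|_\Psi\le C\|f\|_{H^s(\cM)}.
\]
The first bound follows by the triangle inequality.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Approximation of manifold-to-manifold maps}\label{sec:main}

Let $\cN\subseteq\R^\ell$ be a compact smooth embedded submanifold without boundary. We denote by $H^\beta(\cM,\cN)$ the set of maps in $H^\beta(\cM,\R^\ell)$ with values in $\cN$.

\subsection{The closest point projection}

Let $U$ be any uniform tubular neighborhood of $\cN$, with radius $\hat\delta>0$. This means that $(p,w)\mapsto p+w$ is a diffeomorphism onto $U$ from the set of pairs with $p\in\cN$, $w$ normal to $\cN$ at $p$ and $|w|<\hat\delta$. Such neighborhoods exist by \cite[Theorem 6.24]{Lee} and compactness.

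If $\dist(z,\cN)<\hat\delta$ and $p\in\cN$ is closest to $z$, then $z-p$ is normal at $p$. So $z$ lies in $U$ and has the preimage $(p,z-p)$. Thus $p=\cP_\cN(z)$ is unique, and $\cP_\cN:U\to\cN$ is smooth. Multiplying $\cP_\cN$ by a cutoff function, we obtain $G\in C_c^\infty(\R^\ell,\R^\ell)$ with
\begin{equation}\label{eq:G}
G(z)=\cP_\cN(z)\qquad\text{whenever }\dist(z,\cN)\le\hat\delta/2.
\end{equation}
In particular, $G$ is Lipschitz and fixes every point of $\cN$.

\subsection{Error estimates for the projected approximations}

The projected approximations are
\[
Q_{X,\lambda,\cN}f=\cP_\cN\circ Q_{X,\lambda}f,\qquad I_{X,\cN}f=Q_{X,0,\cN}f .
\]
They are well-defined if $Q_{X,\lambda}f$ takes its values in $U$. We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let $\Phi$ satisfy \eqref{eq:decay} with $\tau>d/2$, and let $\sigma=\tau-(d-m)/2$. Let $\beta>m/2$, $s=\min\{\beta,\sigma\}$ and $R>0$, and let $(\mu,q)$ be $s$-admissible. There are $h_0,\lambda_0,C>0$ with the following property.

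Let $X\subseteq\cM$ have fill distance $h\le h_0$, and let $0\le\lambda\le\lambda_0$. If $\beta<\sigma$, assume also that $X$ is quasi-uniform and $\lambda\le h^{2\sigma-m}$. Then, for every $f\in H^\beta(\cM,\cN)$ with $\|f\|_{H^s(\cM,\R^\ell)}\le R$, the approximation $Q_{X,\lambda,\cN}f$ is well-defined and
\begin{equation}\label{eq:main}
\|f-Q_{X,\lambda,\cN}f\|_{W_q^\mu(\cM,\R^\ell)}\le Ch^{s-\mu-m(1/2-1/q)_+}\left(1+\sqrt\lambda\,h^{m/2-\sigma}\right).
\end{equation}
In particular, the interpolant $I_{X,\cN}f$ is well-defined and satisfies \eqref{eq:intro}.
\end{theorem}

\begin{proof}
Put $u=Q_{X,\lambda}f$, and let $v$ be either of the errors $f-u$ and $f-G\circ u$. Then, with constants depending on $R$,
\[
\|v\|_{H^s(\cM,\R^\ell)}\le C,\qquad\|v\|_{\ell_2(X)}\le C\sqrt\lambda\,h^{s-\sigma}.
\]
For $f-u$, both bounds follow from Proposition \ref{prop:stability}. For $f-G\circ u$, the first then follows from part 2 of Corollary \ref{cor:manifold}, and the second from
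\[
|f-G\circ u|=|G\circ f-G\circ u|\le C|f-u|.
\]
For small $h$, the sampling inequality \eqref{eq:samplingM} now gives
\begin{equation}\label{eq:both}
\|v\|_{W_q^\mu(\cM,\R^\ell)}\le Ch^{s-\nu}\left(1+\sqrt\lambda\,h^{m/2-\sigma}\right).
\end{equation}
The pair $(0,\infty)$ is $s$-admissible as well, and for this pair and $v=f-u$ we obtain
\[
\max_{x\in\cM}\dist(u(x),\cN)\le\max_{x\in\cM}|f(x)-u(x)|\le C\left(h^{s-m/2}+\sqrt\lambda\,h^{s-\sigma}\right).
\]
The term $\sqrt\lambda\,h^{s-\sigma}$ equals $\sqrt\lambda$ if $s=\sigma$ and is at most $h^{s-m/2}$ otherwise. Hence the right-hand side is at most $\hat\delta/2$ once $h_0$ and $\lambda_0$ are small. Then $u$ takes its values in $U$, and $\cP_\cN\circ u=G\circ u$ by \eqref{eq:G}. So \eqref{eq:both} with $v=f-G\circ u$ is \eqref{eq:main}.
\end{proof}

We end this section by comparing this with the statements in \cite{FiW}. Both parts of their Theorem 4.7 are the case $\lambda=0$, $R=1$. Their bound carries the additional factor $\max\{1,\|f\|^{\lfloor s\rfloor+1}+\|f\|\}$, with the norm of $H^s(\cM,\R^\ell)$, and this factor lies between $1$ and $2$ under their hypothesis $\|f\|\le1$. Their assumptions $\sigma>1$ and $\beta\ge1$ are not needed.

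With $\ell_0=s-m(1/2-1/q)_+$, their range of orders is $0\le\mu\le\lceil\ell_0\rceil-1$. It is extended to $\mu\le\ell_0$ if $s$ and $\ell_0$ are integers and $q\ge2$. All these pairs are $s$-admissible, except for $q=\infty$, $\mu=s-m/2$. Their hypothesis $\beta\ge\max\{m/2,1\}$ also formally allows $\beta=m/2$. These are the only two cases that Theorem \ref{thm:main} leaves out, and the next section shows that they have to be excluded.

For $\lambda>0$, $s=\sigma$ and quasi-uniform sites, the bound of \cite[Theorem 4.8]{FiW} amounts to
\[
Ch^{-\nu}\left(h^{\sigma-m/2}+\sqrt\lambda+h^{2\sigma-m}/\sqrt\lambda\right).
\]
The bound \eqref{eq:main} equals $Ch^{m/2-\nu}(h^{\sigma-m/2}+\sqrt\lambda)$. It is therefore better by at least the factor $h^{m/2}$, and it does not require quasi-uniformity. Every choice $\lambda\le h^{2\sigma-m}$ gives the same order as interpolation.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
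\section{Examples at the borderline}\label{sec:examples}

In both examples, $\cN\subseteq\R^2$ is the circle parametrized by $e(t)=\rho(\cos t,\sin t)$. The radius $\rho$ is small, independently of $X$, so that the maps considered have norm at most one. We exhibit different maps with the same data, so the obstruction applies to every reconstruction method.

\subsection{The case $q=\infty$, $\mu=s-m/2$}

Let $\mu=s-m/2\in\N$. The embedding of $H^s$ into $W_\infty^\mu$ fails at this order. Hence, for any finite $X$, there is $\theta\in H^s(\cM)\setminus W_\infty^\mu(\cM)$ supported in a small ball disjoint from $X$. After multiplication by a constant, we have $|\theta|\le1$ and $\|\theta\|_{H^s(\cM)}\le1$. By Corollary \ref{cor:manifold}, applied to cutoffs of the sine and cosine, $f=e\circ\theta$ and the constant map $e(0)$ have $H^s$-norm at most $C\rho$. They agree on $X$. Their difference is not in $W_\infty^\mu(\cM,\R^2)$, since otherwise $\theta=\arcsin(f_2/\rho)$ would belong to $W_\infty^\mu(\cM)$. So \eqref{eq:intro} fails for at least one of the two maps.

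\subsection{The case $\beta=m/2$}

Point values, and hence interpolants, are not defined on $H^{m/2}(\cM)$. Restricting attention to smooth maps does not help. Let $m=2$ and $\beta=1$. Points have zero capacity in two dimensions, so for any finite $X$ there are smooth functions $\theta_k$ with $\theta_k=\pi$ on $X$ and $\theta_k\to0$ in $H^1(\cM)$. The maps $e\circ\theta_k$ converge to the constant $e(0)$ in $H^1(\cM,\R^2)$, but they have the same data as the constant $-e(0)$. The worst-case $L_2$-error is therefore at least $\|e(0)\|_{L_2(\cM,\R^2)}$, however small the fill distance is.

\end{document}
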